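# What Aggregation Discards: Independent Costs and Identification under No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lomys, Magnolfi and Roncoroni (2020) use Bayes correlated equilibrium to recover sellers' cost distributions from no-internal-regret pricing. For tractability they track only a seller's own price and a market aggregate. This reduction drops their assumption that costs are independent across sellers. We ask how much that assumption identifies when demand is known, prices are continuous, and sellers know their own costs but may know anything else.

In their logit model with shares below 29%, which is automatic for nonnegative costs, an index computed by reshuffling the data bounds the weighted squared error of complete-information cost estimates from both sides. Complete-information data are therefore point identifying, and a negative index rejects the model. For smooth, independent prices and regular demand, the answer turns on whether the game has a weighted potential. A potential and a bound on its curvature give point identification. With no potential and nondegenerate interaction, a continuum of cost distributions fits the data. Logit demand falls in the second case. Even so, with $I$ logit sellers and i.i.d. prices, independence reduces the identified range of mean cost from order at least $I^{-2}$ to $O(I^{-3})$.

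**Keywords:** Empirical Games; Bayes Correlated Equilibrium; Aggregative Games; Potential Games; No Regret; Partial Identification.

**JEL Classification:** C57; C72; L13.

## 1 Introduction

Inferring a seller's cost from its price requires a view on what the seller knew about its rivals. If it knew their prices, one inverts the first-order condition market by market, as in Berry, Levinsohn and Pakes (1995). If it knew only their distribution, one inverts the expected first-order condition, as Guerre, Perrigne and Vuong (2000) do for auctions. When costs are persistent and sellers learn from past play, neither view need be right.

Lomys, Magnolfi and Roncoroni (2020; hereafter, LMR) avoid the choice. They show that the empirical distribution of play without internal regret approaches the set of Bayes correlated equilibria (BCE), and they base identification on that set. In their application, sellers with independent costs face logit demand. Because a BCE is a very large object, they replace it with an *aggregative* BCE: a joint law of one seller's cost, its price, and a market aggregate.

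Aggregation preserves payoffs and incentives, so the resulting bounds are valid. But a law that involves one cost cannot say that costs are independent. In this paper, we ask what is lost. One might expect the loss to be small, since rivals' costs appear in no seller's incentive constraints. We show that it can be the whole difference between a set and a point.

Our first result concerns LMR's logit model with shares below 29% and an otherwise arbitrary price distribution. Compute the complete-information cost estimates, evaluate a particular convex function at them, and repeat after reshuffling the estimates so that they are independent across sellers. The difference in means bounds the weighted squared error of those estimates from both sides, whatever sellers knew (Theorem 1). If the estimates are independent, they must be the true costs. If the difference is negative, the model is rejected. The aggregative model, by contrast, is never rejected, and it is not point identified by complete-information data when costs have densities.

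Our second result concerns the other benchmark, smooth independent prices generated by Bayes–Nash play. Here identification depends on whether marginal profits, weighted by functions of own prices, form a gradient (Theorem 2). If they do, and the potential's curvature is suitably bounded, the cost distribution is point identified. If they do not, then under regularity conditions a continuum of independent cost distributions fits the data. Linear demand with a symmetric, negative semidefinite Jacobian is point identified. Logit demand is not. In the logit model, therefore, robustness to information is free at one benchmark and costly at the other.

Our third result shows that this cost is small relative to that of aggregation. With $I$ logit sellers and i.i.d. prices, the aggregative range for mean cost is wider than the exact range by a factor of order at least $I$ (Theorem 3).

**Related Literature.** BCE is due to Bergemann and Morris (2013, 2016). Magnolfi and Roncoroni (2023) use it to estimate discrete games, and Doval, Eilat, Liu and Zhou (2024) study which priors and action distributions it can reconcile. Nekipelov, Syrgkanis and Tardos (2015) introduced regret-based inference. Lomys and Magnolfi (2024) develop LMR's approach for the coarse solution concept.

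The closest work is Syrgkanis, Tamer and Ziani (2018, Section 4). For private value auctions, they note that independence is a nonconvex restriction, and that obedience involves only the joint law of each player's own value and the bids. Our Proposition 1(i) rests on the latter observation. Our contribution is to determine what independence adds to these player-by-player restrictions.

Bergemann and Morris (2013) and Miyashita (2024) study identification through second moments in linear-quadratic-Gaussian games. Our argument for linear demand is a calculation of that kind. The main theorems concern nonlinear games and entire distributions.

We borrow the share-function description of logit equilibrium from Nocke and Schutz (2018), and we adapt the weighted potentials of Monderer and Shapley (1996). Neyman (1997) uses potentials to prove uniqueness of correlated equilibrium for given payoffs, whereas we fix play and seek uniqueness of payoffs. The duality between potentials and divergence-free flows is familiar from Candogan, Menache, Ozdaglar and Parrilo (2011).

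**Road Map.** Section 2 defines the two identified sets. Section 3 treats logit demand, and Section 4 treats independent prices. Section 5 covers large markets and finite grids, and Section 6 concludes. Appendix A contains the remaining proofs.

## 2 Model

### 2.1 Basic Setup

**Pricing Game.** A fixed set of $I\ge2$ sellers choose prices from a compact interval $P\subset[0,\infty)$. Seller $i$ has marginal cost $t_i\in\mathbb R$ and profit
$$u_i(p,t_i):=(p_i-t_i)g_i(p).$$
Demand $g_i$ is known and smooth ($C^\infty$), and $w_i:=-\partial_i g_i>0$ on $P^I$. The *complete-information cost* is
$$c_i(p):=p_i-g_i(p)/w_i(p),$$
so marginal profit is $\partial_iu_i=w_i(t_i-c_i)$.

**Logit Demand.** After a choice of units, LMR's demand is $g_i=s_i$, where
$$f_i:=e^{-p_i},\qquad \bar f:=\sum_jf_j,\qquad y:=\frac1{1+\bar f},\qquad s_i:=f_iy.$$
Let $a_i:=s_i/(1-s_i)$ be the odds of seller $i$'s share. Then $w_i=s_i(1-s_i)$ and $c_i=p_i-1-a_i$.

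**Assumption 1.** *For every cost and every belief about rivals' prices, each stationary point of a seller's expected profit maximizes it on $P$.*

Assumption 1 holds for linear demand by concavity. For logit demand, let $\bar g(p_i)$ be the expected share under a fixed belief. Since $s_i<1/2$ on $P^I$, we have $\bar g\le-2\bar g'$ and $0<\bar g''<-\bar g'$. Hence
$$\Big(p_i+\frac{\bar g}{\bar g'}\Big)'=2-\frac{\bar g\,\bar g''}{(\bar g')^2}>0. \tag{1}$$
Expected marginal profit therefore crosses zero at most once, and from above, so Assumption 1 holds.

### 2.2 Identified Sets

The analyst observes a price distribution $q$ whose support lies in the interior of $P^I$.

**Definition 1 (Rationalization).** *A rationalization of $q$ is a bounded random vector $(p,t)$ with $p\sim q$ such that, for all $i$ and $p_i'\in P$,*
$$E\big[u_i((p_i',p_{-i}),t_i)-u_i(p,t_i)\,\big|\,p_i,t_i\big]\le0\quad\text{a.s.}$$
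*It is independent if $t_1,\dots,t_I$ are independent.*

A rationalization is a BCE in which each seller knows at least its own cost. Independence concerns costs only. A seller's cost may still be correlated with rivals' prices.

**Definition 2 (Identified Sets).** *$\Lambda(q)$ is the set of profiles $(\psi_1,\dots,\psi_I)$ of marginal cost distributions of independent rationalizations of $q$. The set $\Lambda^A(q)$ is defined in the same way using all rationalizations.*

Prices are interior, so every rationalization satisfies
$$E\big[w_i(p)\,(t_i-c_i(p))\,\big|\,p_i,t_i\big]=0. \tag{2}$$
Under Assumption 1, condition (2) is also sufficient. One solution is $t_i=c_i(p)$. Another is the *no-information cost*
$$\tau_i(p_i):=\frac{E[w_ic_i\mid p_i]}{E[w_i\mid p_i]}.$$

In LMR's Definition 10, with $\varepsilon=0$ and a fixed number of sellers, an aggregative BCE is a law of $(f_i,\bar f,t_i)$ that is obedient and has the prescribed cost marginal.

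**Proposition 1 (The Aggregative Set).**

*(i) Under logit demand, $(\psi_i)_i\in\Lambda^A(q)$ if and only if, for each $i$, some aggregative BCE with cost marginal $\psi_i$ reproduces the observed law of $(f_i,\bar f)$.*

*(ii) Under Assumption 1, $\Lambda^A(q)$ is nonempty. It is a singleton if and only if each $c_i(p)$ is almost surely a function of $p_i$.*

The proof is in Appendix A.1. By part (i), the gap between $\Lambda^A(q)$ and $\Lambda(q)$ is exactly what aggregation discards.

**Remark 1.** LMR take sellers to be ex ante identical. When demand and $q$ are symmetric, our constructions can be carried out with $\psi_1=\dots=\psi_I$, so the results also hold under that restriction.

### 2.3 A Reshuffling Identity

We use independence through one identity. Given a random vector $(x,t)$, let $(\tilde x,\tilde t)$ be its *reshuffle*: the pairs $(\tilde x_i,\tilde t_i)$ are independent across $i$, and each has the law of $(x_i,t_i)$.

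**Lemma 1.** *Let $x$ and $t$ take values in a compact box on which $\Phi$ is smooth, and let $t$ have independent coordinates. Define*
$$\bar\Phi_i(v):=E\,\partial_i\Phi(v,\tilde x_{-i}),\qquad D(t,x):=\Phi(t)-\Phi(x)-\nabla\Phi(x)\cdot(t-x).$$
*Then*
$$E\Phi(x)-E\Phi(\tilde x)=\sum_iE\big[(\bar\Phi_i(x_i)-\partial_i\Phi(x))(t_i-x_i)\big]-ED(t,x)+ED(\tilde t,\tilde x). \tag{3}$$

*Proof.* The vectors $t$ and $\tilde t$ have the same law, so $E\Phi(t)=E\Phi(\tilde t)$. Expand the left side around $x$ and the right side around $\tilde x$. Since $\tilde x_{-i}$ is independent of $(\tilde x_i,\tilde t_i)$, the $i$th linear term on the right has mean $E[\bar\Phi_i(x_i)(t_i-x_i)]$. Rearranging gives (3). ∎

The task is to find a single $\Phi$ for which obedience signs all $I$ linear terms in (3).

## 3 Logit Demand and the Reshuffling Index

### 3.1 The Index

Let $S:\mathbb R\to(0,1)$ be the inverse of $s\mapsto\log s+1/(1-s)$, and let $L:=S+1/(1-S)+\log(1-S)$. Differentiation gives $0<S'\le S$ and $L'=S$. For $x\in\mathbb R^I$, define
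$$W(x):=\min_{r\in\mathbb R}\Big\{e^r-r-1+\sum_iL(r-x_i)\Big\}. \tag{4}$$
The objective is jointly convex in $(r,x)$, so $W$ is convex. The minimizer $r(x)$ is the unique solution of $e^r+\sum_iS(r-x_i)=1$. It is smooth, with $0<\partial_ir<1$. Writing $s_i^*(x):=S(r(x)-x_i)$, we obtain
$$\partial_iW=-s_i^*,\qquad 0\le-\partial_is_i^*\le s_i^*. \tag{5}$$

At any price vector, $\log y-c_i=\log s_i+1/(1-s_i)$ and $y+\sum_is_i=1$. Hence $r(c(p))=\log y$ and
$$s_i^*(c(p))=s_i(p). \tag{6}$$
Thus $s^*(x)$ is the vector of complete-information equilibrium shares at costs $x$. At that equilibrium, $W=\log(1+\bar f)+\sum_i(\mu_i-\log\mu_i)$, where $\mu_i$ is seller $i$'s markup.

**Definition 3 (Reshuffling Index).** *Let $c=c(p)$ with $p\sim q$, and let $\tilde c$ have independent coordinates with the same marginals as $c$. The reshuffling index and the reshuffled shares are*
$$\Gamma(q):=EW(c)-EW(\tilde c),\qquad \bar s_i(v):=E\,s_i^*(v,\tilde c_{-i}).$$

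Both depend only on $q$. Simulating them requires solving one scalar equation per draw.

### 3.2 What the Index Identifies

Let $\underline a>0$ and $\bar a$ be the smallest and largest odds $a_i$ over all sellers and the support of $q$. We require $\bar a<\sqrt2-1$, which says that shares stay below $1-1/\sqrt2\approx29.3\%$.

This holds whenever $q$ has a rationalization with nonnegative costs. Indeed, (2) gives $p_i-t_i>1$, so $a_i\le f_i\le 1/e<\sqrt2-1$.

**Theorem 1 (Reshuffling Bounds).** *Suppose demand is logit and $\bar a<\sqrt2-1$. Let*
$$\kappa:=\frac{e^{-\bar a}(1-2\bar a-\bar a^2)}{(1+\bar a)^2}>0.$$
*In every independent rationalization of $q$, the errors $\delta_i:=t_i-c_i(p)$ satisfy*
$$\frac{\kappa}{\bar a}\sum_iE\big[\bar s_i(c_i)\,\delta_i^2\big]\;\le\;\Gamma(q)\;\le\;\sum_iE\Big[\Big(s_i+\big(1+e^{\bar a}/\underline a\big)\bar s_i(c_i)\Big)\delta_i^2\Big]. \tag{7}$$
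*In particular:*

*(i) If $c_1(p),\dots,c_I(p)$ are independent, then every independent rationalization has $t=c(p)$ almost surely, and $\Lambda(q)$ is a singleton.*

*(ii) If they are not independent and $\Gamma(q)\le0$, then $\Lambda(q)$ is empty.*

*Proof.* Let $b_i:=p_i-t_i-1$, so that $\delta_i=a_i-b_i$. By (2), $b_i$ is a weighted conditional mean of $a_i$. Hence $b_i\in[\underline a,\bar a]$ and $|\delta_i|\le\bar a<1/2$.

Apply Lemma 1 with $\Phi=W$ and $x=c$. By (5) and (6),
$$\Gamma(q)=\sum_iE[s_i\delta_i]-\sum_iE[\bar s_i(c_i)\delta_i]-ED(t,c)+ED(\tilde t,\tilde c). \tag{8}$$

*The first sum.* We have $s_i=w_i(1+a_i)$, and (2) gives $E[w_i\delta_i(1+b_i)]=0$. Subtracting,
$$E[s_i\delta_i]=E[w_i\delta_i^2]. \tag{9}$$

*The remainders.* Fix $x$, and fix $\delta$ with all $|\delta_i|\le1/2$. Put $\rho_i:=r(x)-x_i$. Using $r(x)$ as a trial value in (4) at $x+\delta$ gives
$$D(x+\delta,x)\le\sum_i\big[L(\rho_i-\delta_i)-L(\rho_i)+S(\rho_i)\delta_i\big].$$
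Since $S'\le S$, we have $L''(\rho_i+v)\le S(\rho_i)e^{|v|}$. The $i$th bracket is therefore at most $S(\rho_i)(e^{|\delta_i|}-1-|\delta_i|)\le\frac23S(\rho_i)\delta_i^2$. Moreover $\frac23s_i\le w_i$, because $s_i<1/3$. Together with the convexity of $W$, this yields
$$0\le ED(t,c)\le\sum_iE[w_i\delta_i^2],\qquad 0\le ED(\tilde t,\tilde c)\le\sum_iE[\bar s_i(c_i)\delta_i^2]. \tag{10}$$

*The second sum.* Fix $i$ and $p_i$, and define
$$N(v):=\bar s_i(p_i-1-v)\,\frac{(1+v)^2}{v},\qquad v\in[\underline a,\bar a].$$
As $w_i=a_i/(1+a_i)^2$, we have $\bar s_i(c_i)=w_iN(a_i)$. Also, $N(b_i)$ is a bounded function of $(p_i,t_i)$. Hence (2) gives
$$-E[\bar s_i(c_i)\delta_i]=E\big[w_i\delta_i\,(N(b_i)-N(a_i))\big]=E\Big[w_i\delta_i\int_{b_i}^{a_i}-N'(v)\,dv\Big]. \tag{11}$$
With $\bar s_i$ and $\bar s_i'$ evaluated at $p_i-1-v$,
$$-v^2N'(v)=(1-v^2)\,\bar s_i+v(1+v)^2\,\bar s_i'.$$
By (5), $-\bar s_i\le\bar s_i'\le0$. The right side thus lies between $(1+v)(1-2v-v^2)\bar s_i$ and $\bar s_i$. The same derivative bound shows that $\bar s_i(p_i-1-v)$ is within a factor $e^{\bar a}$ of $\bar s_i(c_i)$. Finally,
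$$w_i\delta_i\int_{b_i}^{a_i}\frac{dv}{v^2}=\frac{\delta_i^2}{b_i(1+a_i)^2}.$$
Substituting into (11),
$$\frac\kappa{\bar a}E[\bar s_i(c_i)\delta_i^2]\le-E[\bar s_i(c_i)\delta_i]\le\frac{e^{\bar a}}{\underline a}E[\bar s_i(c_i)\delta_i^2]. \tag{12}$$

Combining (8), (9), (10) and (12) gives (7). Since $\bar s_i>0$, the inequality $\Gamma(q)\le0$ forces $t=c$, which proves (ii). In case (i), $\Gamma(q)=0$, and $t=c$ is itself an independent rationalization. ∎

Part (i) applies to complete-information Nash play with independent, nonnegative costs and interior prices. An analyst who allows for every information structure then reaches the same conclusion as one who knows the true one.

Aggregation forfeits this conclusion when costs have densities. Given $t_i$, the equilibrium price $p_i$ has a positive derivative in each rival's cost. So $(p_i,c_i)$ has a joint density, and $\Lambda^A(q)$ is not a singleton by Proposition 1.

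**Remark 2.** If shares and reshuffled shares are small and within a factor near one of a common value, the weights on $\delta_i^2$ on both sides of (7) are near one. The index then approximately equals the total squared error $\sum_iE\delta_i^2$.

**Remark 3.** Part (ii) rejects parallel pricing. Suppose all sellers charge the same nondegenerate random price. Then the $c_i$ are equal and nondegenerate. The function $W$ is submodular, and among couplings with given marginals the comonotone one minimizes the mean of a submodular function (Tchen (1980)). Hence $\Gamma(q)\le0$, and $\Lambda(q)$ is empty under the share bound. The aggregative model accepts these data.

## 4 Independent Prices and Potentials

We now turn to data that look as if sellers knew only their own costs.

**Assumption 2.** *Prices are independent. Each $p_i$ has a smooth, strictly positive density on a compact interval, and $\tau_i'>0$ on that interval.*

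Under Assumptions 1 and 2, $q$ is the outcome of a monotone Bayes–Nash equilibrium with independent costs $\tau_i(p_i)$. The condition $\tau_i'>0$ is automatic for linear demand and, by (1), for logit demand.

Let $B$ be the box that supports $q$, and define
$$d_i(p):=w_i(p)\big(c_i(p)-\tau_i(p_i)\big).$$
Thus $-d_i$ is marginal profit evaluated at cost $\tau_i(p_i)$, and $E[d_i\mid p_i]=0$. From here on, $\delta_i:=t_i-\tau_i(p_i)$. Condition (2) becomes
$$E[w_i\delta_i-d_i\mid p_i,t_i]=0. \tag{13}$$

**Definition 4 (Price-Weighted Potential).** *A price-weighted potential is a smooth $V:B\to\mathbb R$ such that $\partial_iV=-h_i(p_i)\,d_i$ for all $i$, for some smooth, strictly positive weights $h_i$.*

Since $B$ is a box, a potential exists if and only if some such weights satisfy
$$h_i\,\partial_jd_i=h_j\,\partial_id_j\qquad\text{for all }i\ne j. \tag{14}$$
We call interaction *nondegenerate* if, for all $i\neq j$, the derivative $\partial_jd_i$ is nonzero on a dense subset of every slice of $B$ that fixes $p_i$ or fixes $p_j$.

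**Theorem 2 (Potentials and Point Identification).** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $V$ be a price-weighted potential, and define*
$$\Phi(x):=V\big(\tau_1^{-1}(x_1),\dots,\tau_I^{-1}(x_I)\big),\qquad K:=\min_i\min_B\frac{h_iw_i}{\tau_i'}.$$
*If all eigenvalues of $\nabla^2\Phi$ on $\tau(B)$ lie in one interval of length less than $2K$, then $\Lambda(q)$ is a singleton.*

*(ii) If interaction is nondegenerate and there is no price-weighted potential, then $\Lambda(q)$ contains a continuum of profiles.*

*Proof.* Part (ii) is proved in Appendix A.2. For part (i), take an independent rationalization and put $x_i:=\tau_i(p_i)$. Let $\hat t_i$ be the projection of $t_i$ onto the support of $x_i$, and let $\hat\delta_i:=\hat t_i-x_i$. The $\hat t_i$ are independent, $\hat\delta_i$ is a function of $(p_i,t_i)$, and $\delta_i\hat\delta_i\ge\hat\delta_i^2$.

Apply Lemma 1 to $(x,\hat t)$. The left side of (3) vanishes because $x$ has independent coordinates. Also $\partial_i\Phi=-h_id_i/\tau_i'$, so $\bar\Phi_i=0$. If the eigenvalues lie in an interval of length $\ell<2K$, Taylor's theorem bounds the difference of the two remainders and gives
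$$\sum_iE\Big[\frac{h_id_i}{\tau_i'}\hat\delta_i\Big]\le\frac\ell2\sum_iE\hat\delta_i^2.$$
By (13), the left side equals $\sum_iE[(h_iw_i/\tau_i')\,\delta_i\hat\delta_i]$, which is at least $K\sum_iE\hat\delta_i^2$. Hence $\hat\delta=0$. Each $x_i$ is almost surely interior to its support, so $t=x$. ∎

The intuition is as follows. To attribute information to a seller while holding its price fixed, one must move its cost in the direction of $d_i$. With a potential, these moves all push one function in the same direction, and they leave a trace in the dependence among costs. Without a potential, the moves can be arranged into a circulation that leaves costs independent.

**Corollary 1 (Linear and Logit Demand).**

*(i) Let $g_i=\theta_i-\beta_ip_i+\sum_{j\ne i}\gamma_{ij}p_j$ with $\beta_i>0$. If the demand Jacobian is symmetric and negative semidefinite, then $\Lambda(q)$ is a singleton for every product distribution $q$.*

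*(ii) Let demand be linear with $I\ge3$, all $\gamma_{ij}\neq0$, and $\gamma_{12}\gamma_{23}\gamma_{31}\ne\gamma_{21}\gamma_{32}\gamma_{13}$. Under Assumption 2, $\Lambda(q)$ contains a continuum.*

*(iii) Let demand be logit. For every $I\ge2$ and every $q$ satisfying Assumption 2, $\Lambda(q)$ contains a continuum.*

The proof is in Appendix A.3. In case (i), $\Lambda^A(q)$ is not a singleton as soon as some $\gamma_{ij}\ne0$ with $p_j$ nondegenerate. Cases (i) and (ii) together show that an arbitrarily small departure from symmetry can destroy point identification.

## 5 Additional Results and Discussion

### 5.1 Large Markets

Aggregation is meant for markets with many sellers. With i.i.d. prices, both identified ranges for mean cost are small in such markets, but they are of different orders. Let $\operatorname{width}(\Lambda)$ be the diameter of the set of values of $I^{-1}\sum_i\int t\,d\psi_i(t)$ as $(\psi_i)_i$ ranges over $\Lambda$.

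**Theorem 3 (The Cost of Aggregation).** *Suppose demand is logit and prices are i.i.d. from a fixed nondegenerate distribution supported in the interior of $P$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $I$,*
$$\operatorname{width}(\Lambda(q))\le C_1I^{-3},\qquad\operatorname{width}(\Lambda^A(q))\ge C_2I^{-2}.$$

The proof, in Appendix A.4, uses a function of the aggregate as an approximate potential.

### 5.2 Finite Grids and $\varepsilon$-Regret

LMR use finite grids and allow regret $\varepsilon$ for each cost, price and deviation. If costs follow independent, irreducible, aperiodic chains, the argument of their Theorem 1 shows that limit points of such play are $\varepsilon$-BCE with independent costs. Our sets bound theirs as the grids are refined.

**Proposition 2 (Grids).** *Let finite price grids $P_k\subset P$ become dense in $P$, and let finite cost grids $T_k$ lie in a fixed bounded interval. Let $\nu_k$ be an $\varepsilon_k$-BCE on these grids with independent costs. If $\varepsilon_k|P_k||T_k|\to0$ and the price marginals converge weakly to $q$, then every weak limit point of the cost marginals belongs to $\Lambda(q)$.*

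*Proof.* Pass to a subsequence with $\nu_k\to\nu$. Costs are independent under $\nu$. Take $p'\in P$ and $p_k'\in P_k$ with $p_k'\to p'$. For continuous $\varphi$ with $0\le\varphi\le1$, summing the obedience constraints gives
$$\int\varphi(p_i,t_i)\big[u_i((p_k',p_{-i}),t_i)-u_i(p,t_i)\big]\,d\nu_k\le\varepsilon_k|P_k||T_k|.$$
In the limit, these inequalities give Definition 1. ∎

In particular, when $\Lambda(q)$ is a singleton, all such cost distributions converge to it.

## 6 Concluding Remarks

Independence across sellers enters no incentive constraint, yet it can replace an assumption about what sellers know. It does so for complete-information data in the logit model with nonnegative costs, and for smooth Bayes–Nash data in potential games that satisfy our curvature bound. In the logit model, the reshuffling index recovers some of this information without a high-dimensional equilibrium computation.

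Three limits should be noted. Our results concern internal regret, not external regret. The non-identification results concern the BCE identified set, and we do not claim that a given learning rule generates the equilibria we construct. Finally, Theorem 2 leaves open nonlinear games that have a potential but violate the curvature bound.

## A Proofs

### A.1 Proof of Proposition 1

*Part (i).* Seller $i$'s obedience constraints depend only on the law of $(f_i,\bar f,t_i)$, so a rationalization induces an aggregative BCE. Conversely, draw $p\sim q$. Then draw each $t_i$ from the conditional law given $(f_i,\bar f)$ in seller $i$'s aggregative BCE. The result is a rationalization.

*Part (ii).* For any $\sigma$-field $\mathcal G_i$ for which $p_i$ is measurable, $t_i=E[w_ic_i\mid\mathcal G_i]/E[w_i\mid\mathcal G_i]$ solves (2). In particular, $t=c$ is a rationalization. If $c_i$ is a function of $p_i$, then (2) forces $t_i=c_i$.

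Otherwise there is a rational number $v$ such that
$$M^+:=E[w_i(c_i-v)^+\mid p_i]\quad\text{and}\quad M^-:=E[w_i(v-c_i)^+\mid p_i]$$
are both positive with positive probability. Let $\mathcal E$ be the event that either $c_i>v$ or an independent uniform draw falls below $M^+/(2M^++2M^-)$, with $0/0:=0$. Then $E[w_i(c_i-v)1_{\mathcal E}\mid p_i]\ge M^+/2$.

Take $\mathcal G_i:=\sigma(p_i,1_{\mathcal E},c_i1_{\mathcal E^c})$. The resulting $t_i$ exceeds $v$ almost surely on $\mathcal E$. Hence $\Pr(t_i>v)\ge\Pr(\mathcal E)>\Pr(c_i>v)$, and the two marginals differ. ∎

### A.2 Proof of Theorem 2(ii)

Let $z_i$ be the quantile of $p_i$, so that $z$ is uniform on $[0,1]^I$. Regard all functions as functions of $z$. Write $x_i(z_i):=\tau_i(p_i)$ and $A_{ij}:=\partial d_i/\partial z_j$. This change of variables is smooth and acts coordinate by coordinate. It therefore preserves nondegeneracy and, after rescaling the weights, condition (14).

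**Step 1: A separation argument.** For a continuous antisymmetric array $\omega_{ij}=-\omega_{ji}$ on $[0,1]^I$, let
$$\alpha_i(z_i):=-\sum_{j\ne i}\int\omega_{ij}A_{ij}\,dz_{-i}.$$
We claim that some $\omega$ makes every $\alpha_i$ strictly positive on $[0,1]$.

Suppose not. The attainable profiles $(\alpha_i)_i$ then form a subspace of $C([0,1])^I$ that misses the open cone of strictly positive profiles. By the Hahn–Banach and Riesz theorems, there are nonnegative finite measures $\pi_i$, not all zero, with $\sum_i\int\alpha_i\,d\pi_i=0$ for every $\omega$. Varying one $\omega_{ij}$ at a time gives
$$A_{ij}\,\pi_i(dz_i)\,dz_{-i}=A_{ji}\,\pi_j(dz_j)\,dz_{-j}.$$
Multiply by $A_{ij}$ and integrate out $z_{-i}$:
$$\Big(\int A_{ij}^2\,dz_{-i}\Big)\pi_i(dz_i)=\Big(\int A_{ij}A_{ji}\,\pi_j(dz_j)\,dz_{-ij}\Big)dz_i.$$
Both brackets are smooth in $z_i$, and the first is positive by nondegeneracy. So each $\pi_i$ has a smooth density $h_i\ge0$, and $h_iA_{ij}=h_jA_{ji}$ everywhere.

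If some $h_i$ vanished at a point, nondegeneracy on that slice would give $h_j\equiv0$ for all $j\ne i$, and then $h_i\equiv0$. Hence all weights are strictly positive and a potential exists. This contradiction proves the claim.

By uniform approximation, we may take $\omega$ smooth. In the symmetric case of Remark 1, we also average $\omega$ over permutations of the sellers.

**Step 2: A circulation.** Choose a small $\zeta>0$ and a smooth $\varphi:\mathbb R\to[0,1]$ that is positive exactly on $(\zeta,1-\zeta)$. If $\varphi$ is close enough to $1$ in $L^1[0,1]$, there is $\alpha_0>0$ such that
$$-\sum_{j\ne i}\int\omega_{ij}A_{ij}\prod_{k\ne i}\varphi(z_k)\,dz_{-i}\ge2\alpha_0\qquad\text{for all }i\text{ and }z_i.$$
Let $\chi_{ij}:=\omega_{ij}\prod_k\varphi(z_k)$, extended by zero, and let $e_j$ be the $j$th unit vector. For $\sigma\in(0,\zeta)$, define
$$J_i(z):=\frac1\sigma\sum_{j\ne i}\big[\chi_{ij}(z)-\chi_{ij}(z-\sigma e_j)\big].$$
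Difference operators commute and $\chi$ is antisymmetric, so
$$\sum_i\big[J_i(z)-J_i(z-\sigma e_i)\big]=0. \tag{15}$$

Define the following functions of $z_i$:
$$G_i:=\int J_id_i\,dz_{-i},\qquad H_i:=\int J_iw_i\,dz_{-i},\qquad\bar w_i:=\int w_i\,dz_{-i}.$$
A change of variables gives
$$G_i=-\sum_{j\ne i}\int\chi_{ij}(z)\,\frac{d_i(z+\sigma e_j)-d_i(z)}\sigma\,dz_{-i}.$$
The differences in $J_i$ do not involve $z_i$, so $\varphi(z_i)$ factors out of $J_i$, $G_i$ and $H_i$. Hence there is a constant $C$ such that, for all small $\sigma$,
$$|J_i|,\ |G_i|,\ |H_i|\le C\varphi(z_i),\qquad G_i\ge\alpha_0\varphi(z_i). \tag{16}$$

**Step 3: Costs.** Fix $\eta>0$. We define a probability $U_i(v)$ and a cost $T_i(v)$ for each $v\in[0,1]$. For $v\ge1-\zeta$, set $U_i(v):=0$ and $T_i(v):=x_i(v)$. For $v<1-\zeta$, proceed downward in intervals of length $\sigma$, setting
$$\Delta_i(v):=T_i(v+\sigma)-x_i(v),\qquad U_i:=\frac\eta{\bar w_i}\Big(\frac{G_i}{\Delta_i}-H_i\Big),\qquad T_i:=x_i-\frac{\eta G_i}{\bar w_i-\eta G_i/\Delta_i}. \tag{17}$$

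Let $0<l_0\le l_1$ bound all the derivatives $x_i'$. We claim that $\sigma$ can be fixed so that, for all small $\eta$,
$$-\frac{\sigma l_0}2\le T_i-x_i\le0,\qquad 2\eta|J_i(z)|\le U_i(z_i)\le\frac1{2I}. \tag{18}$$
If the first pair of inequalities holds at $v+\sigma$, then $\Delta_i(v)\in[\sigma l_0/2,\sigma l_1]$. Fix $\sigma$ so small that (16) holds and
$$\frac{\alpha_0}{\sigma l_1}-C\ge2C\max_{i,v}\bar w_i(v).$$
Then (16) gives $U_i(v)\ge2\eta C\varphi(v)$. Moreover, $U_i(v)$ and $x_i(v)-T_i(v)$ are nonnegative and $O(\eta)$, uniformly over $v$ and over $\Delta_i$ in this range. For small $\eta$, therefore, (18) holds at $v$. The claim follows by induction.

**Step 4: The rationalization.** Given $z$, draw $\xi\in\{0,1\}^I$ with probabilities
$$\Pr(\xi\mid z):=\prod_iU_i(z_i)^{\xi_i}(1-U_i(z_i))^{1-\xi_i}+\eta\sum_iJ_i(z)\big(1_{\{\xi=e_i\}}-1_{\{\xi=0\}}\big).$$
These sum to one. They are nonnegative by (18), since $\Pr(e_i\mid z)\ge U_i/2-\eta|J_i|\ge0$ and $\Pr(0\mid z)\ge1/4$. Set
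$$\ell_i:=z_i+\sigma\xi_i,\qquad t_i:=T_i(\ell_i).$$

*Independence.* Extend $U_i$ by zero. The density of $\ell$ on $[0,1]^I$ is
$$\prod_i\big[1-U_i(\ell_i)+U_i(\ell_i-\sigma)\big]+\eta\sum_i\big[J_i(\ell-\sigma e_i)-J_i(\ell)\big].$$
The second term vanishes by (15). So the $\ell_i$, and hence the $t_i$, are independent.

*Obedience.* We have $\Pr(\xi_i=1\mid z)=U_i+\eta J_i$ and $\int d_i\,dz_{-i}=0$. By (17),
$$\int(U_i+\eta J_i)(w_i\Delta_i-d_i)\,dz_{-i}=(U_i\bar w_i+\eta H_i)\Delta_i-\eta G_i=0,$$
$$\int(1-U_i-\eta J_i)\big(w_i(T_i-x_i)-d_i\big)\,dz_{-i}=\Big(\bar w_i-\frac{\eta G_i}{\Delta_i}\Big)(T_i-x_i)+\eta G_i=0.$$
Thus $E[w_i\delta_i-d_i\mid z_i,\xi_i]=0$. Since $(p_i,t_i)$ is a function of $(z_i,\xi_i)$, condition (13) follows. Assumption 1 then gives obedience.

*Distinct marginals.* We have $T_i\le x_i$, with equality on $[1-\zeta,1]$. So $t_i>x_i(1-\zeta)$ exactly when $\ell_i>1-\zeta$, and
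$$\Pr\big(t_i>x_i(1-\zeta)\big)=\zeta+\int_{1-\zeta-\sigma}^{1-\zeta}U_i(v)\,dv.$$
On this interval, $\Delta_i(v)=x_i(v+\sigma)-x_i(v)$ does not depend on $\eta$. The integral is therefore a positive multiple of $\eta$, and distinct small values of $\eta$ give distinct elements of $\Lambda(q)$. ∎

### A.3 Proof of Corollary 1

*Part (i).* Let $\gamma$ be the matrix $(\gamma_{ij})$ with zero diagonal, and let $x_i:=\tau_i(p_i)$. Then $w_i=\beta_i$, $x-Ex=2(p-Ep)$, and $d=-\gamma(p-Ep)$. The function $\Phi(x):=\frac14(x-Ex)^\top\gamma(x-Ex)$ satisfies $\partial_i\Phi=-d_i$.

In an independent rationalization, (13) gives $E\delta_i=0$ and $E[d_i\delta_i]=\beta_iE\delta_i^2$. The first equality and the zero diagonal give $ED(\tilde t,\tilde x)=0$. Lemma 1 and $\gamma\preceq\operatorname{diag}(\beta)$ then yield
$$\sum_i\beta_iE\delta_i^2=\tfrac14E[\delta^\top\gamma\delta]\le\tfrac14\sum_i\beta_iE\delta_i^2.$$
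Hence $t=x$, which is itself an independent rationalization.

*Part (ii).* Here $\partial_jd_i=-\gamma_{ij}\ne0$, so interaction is nondegenerate. Multiplying (14) around the cycle $1,2,3$ would give $\gamma_{12}\gamma_{23}\gamma_{31}=\gamma_{21}\gamma_{32}\gamma_{13}$. So there is no potential, and Theorem 2(ii) applies.

*Part (iii).* Write $E_i$ for expectation over rivals' prices with $f_i$ fixed, and let $\mu_i:=p_i-\tau_i(p_i)>0$. Marginal profit at cost $\tau_i$ is $f_iy-\mu_if_iy(1-f_iy)$, and its $E_i$-mean is zero. Hence
$$-d_i=\mu_if_i^2\,y\,(y-k_i),\qquad k_i(f_i):=\frac{E_iy^2}{E_iy}. \tag{19}$$
It follows that $-\partial_jd_i=\mu_if_i^2f_jy^2(2y-k_i)$.

Interaction is nondegenerate. If $I\ge3$, a third price moves $y$ strictly monotonically without moving $k_i$. If $I=2$, then $f_j\le1$ gives $2y>1/(1+f_i)>k_i$.

The function $k_i$ is real-analytic on $(0,\infty)$, and the Cauchy–Schwarz inequality gives
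$$\Big(\frac1{k_i}\Big)'=\frac{2\,E_iy\;E_iy^3}{(E_iy^2)^2}-1>1. \tag{20}$$
If a potential existed, (14) would provide positive functions $R_i:=h_i\mu_if_i$ with
$$R_1(f_1)\,(2y-k_1(f_1))=R_2(f_2)\,(2y-k_2(f_2)). \tag{21}$$
For $I\ge3$, varying a third price yields $R_1=R_2$ and $k_1(f_1)=k_2(f_2)$. So $k_1$ is constant, contrary to (20).

For $I=2$, put $n_i:=2/k_i-1-f_i$. Dividing (21) by $y$ gives
$$R_1k_1\,(n_1-f_2)=R_2k_2\,(n_2-f_1).$$
The left side is affine in $f_2$ and the right side is affine in $f_1$. Both therefore equal $v_0+v_1f_1+v_2f_2+v_3f_1f_2$ for some constants, with $(v_2,v_3)\neq(0,0)$. Comparing coefficients,
$$(v_2+v_3f_1)\,n_1(f_1)=-(v_0+v_1f_1).$$
By analyticity, this holds for all $f_1>0$. Since $n_1(f_1)/f_1\to1$ as $f_1\to\infty$, we must have $v_3=0$ and $n_1'\equiv1$. This again contradicts (20). So there is no potential, and Theorem 2(ii) applies. ∎

### A.4 Proof of Theorem 3

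Constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $P$ and the price distribution. We use the notation of (19), whose derivation needs only independence of prices.

*Preliminary estimates.* On $P^I$ we have $y\asymp w_i\asymp I^{-1}$ and $-\partial y/\partial f_j=y^2\asymp I^{-2}$. Given $p_i$, the variance of $y$ is at most the sum over rivals of the expected variance caused by that rival's price alone (Efron and Stein (1981)). It is at least the sum of the variances of its orthogonal projections on individual rivals' prices. Both sums have $I-1$ terms of order $I^{-4}$. Hence
$$\operatorname{Var}(y\mid p_i)\asymp I^{-3},\qquad k_i=E_iy+\frac{\operatorname{Var}(y\mid p_i)}{E_iy}=Ey+O(I^{-2}). \tag{22}$$
Given $p_i$ and for large $I$, both $w_i$ and $-c_i$ are increasing functions of $y$ with slopes of order one.

*The aggregative set.* Both $c$ and $\tau$ rationalize $q$. By (22),
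$$E[c_i-\tau_i]=-E\Big[\frac{\operatorname{Cov}(w_i,c_i\mid p_i)}{E_iw_i}\Big]\asymp I^{-2}.$$
This proves the second inequality.

*The exact set.* Extend $\tau_i$ to $P$ by the formula $\tau_i=p_i-E_is_i/E_iw_i$. Then $\tau_i=p_i-1+O(I^{-1})$, and (1) gives $\tau_i'\in[1/2,2]$ for large $I$.

Take an independent rationalization. By (2), $t_i=p_i-1+O(I^{-1})$. Prices are bounded away from the endpoints of $P$, so $t_i\in\tau_i(P)$ for large $I$. The variables $\hat f_i:=\exp(-\tau_i^{-1}(t_i))$ are independent. Moreover, $\hat f_i-f_i$ has the sign of $-\delta_i$, and $|\hat f_i-f_i|\asymp|\delta_i|$. By (13) and (19),
$$E\big[(\hat f_i-f_i)\,y(y-k_i)\big]=-E\Big[\frac{(\hat f_i-f_i)\,w_i\delta_i}{\mu_if_i^2}\Big]\gtrsim I^{-1}E\delta_i^2. \tag{23}$$

Apply Lemma 1 to $(f,\hat f)$ with $\Phi(f):=-y+(Ey)\log y$, where $Ey$ is a constant. The left side of (3) is zero. We have $\partial_i\Phi=y(y-Ey)$, so
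$$\partial_i\Phi-\bar\Phi_i=y(y-k_i)+(k_i-Ey)(y-E_iy).$$
By (22), the last term has $L^2$ norm $O(I^{-7/2})$. Every entry of $\nabla^2\Phi$ is $O(I^{-3})$, so its operator norm is $O(I^{-2})$.

Let $M^2:=I^{-1}\sum_iE\delta_i^2$. Then (3), (23) and the Cauchy–Schwarz inequality give
$$M^2\lesssim I^{-1}M^2+I^{-5/2}M,$$
so $M=O(I^{-5/2})$.

Finally, (13) implies $E[w_i\delta_i\mid p_i]=0$. By (22),
$$|E\delta_i|=\Big|E\Big[\delta_i\Big(1-\frac{w_i}{E_iw_i}\Big)\Big]\Big|\lesssim I^{-1/2}\,(E\delta_i^2)^{1/2}.$$
Averaging over sellers, mean cost is within $O(I^{-1/2}M)=O(I^{-3})$ of $E\tau_1$ in every independent rationalization. ∎
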